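# Overlapping Scramblers: Tight Bounds on Dummy Traffic for Differentially Private Communication Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $S$ volunteers whose devices send personal records to compute nodes chosen according to the values in these records. To hide the destinations from an observer of the network, Ladjel, Anciaux, Bellet and Scerri divide the sources into disjoint groups of size $n$, each served by a scrambler that adds dummy messages. We ask whether the groups should be disjoint. If they are, keeping both privacy failure and message loss below probability $\beta$ costs order $\min\{n,\ln(1/\beta)/\epsilon\}$ dummies per group and target. We show that the logarithm disappears in large clusters when each source is wired to two scramblers, which send linear combinations of their messages. The protocol is purely $\epsilon$-differentially private, delivers all messages except with probability $\beta$, and adds $O(1/\epsilon)$ packets per scrambler and target. This is optimal for one layer of scramblers, even among protocols that lose half of the messages. Under pure privacy with independent coins, overlap without coding cannot achieve it. More generally, for any fixed number of channels per source, we determine the optimal overhead within a factor $O(1+\epsilon\ln n)$ at every cluster size, and within a constant factor in large clusters.

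## I. Introduction

Health studies and participatory sensing increasingly rely on computations run on the devices of the people who contribute the data. Such computations often route a record according to its value, so an attacker who sees only who talks to whom can still learn that value.

Ladjel et al. [1] address this problem by requiring the communication pattern to be differentially private (DP). They place a layer of *scramblers* between $S$ sources and $T$ targets. Since a personal device can maintain only so many secure channels, each scrambler serves its own group of $n$ sources. Every group must then pay for dummies toward every target.

There are two known ways to control this cost. The first is to choose the dummies well. Uniform dummies, analyzed in [1] through the privacy blanket [2], cost order $\ln(1/\delta)/\epsilon^2$ per group and target. Shifted geometric noise lowers this to order $\ln(1/\delta)/\epsilon$ [3]–[5], which is the optimal order for padding a single count (see [6]). The second is to discard real messages by sampling [1], [5], which lowers utility.

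In this work we change the wiring instead, and let each source be connected to $D$ scramblers. Our first contribution is a protocol that combines overlapping groups with linear coding. It needs no extra round, shared secret or communication between scramblers. Our second contribution is a set of lower bounds that hold for all wirings. For large clusters, with $\delta\le\epsilon\beta$ and $\ln(1/\beta)/\epsilon\le n$, the results are as follows.

| Class of protocols | Extra packets per target, in units of $S/n$ |
|---|---|
| Disjoint groups, any coding | $\Theta(\ln(1/\beta)/\epsilon)$ |
| Constant $D$, no coding, independent coins, $\delta=0$ | $\Theta(\ln(1/\beta)/\epsilon)$ |
| $D=2$ with coding, $\delta=0$ | $\Theta(1/\epsilon)$ |
| Any $D$, any coding, half of the messages may be lost | $\Omega(1/\epsilon)$ |

Thus, up to constants, nothing is gained in a large cluster by relaxing pure DP or by sacrificing half of the data.

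Section II defines the problem. Section III presents the protocol and Section IV the lower bounds, which Section V combines. Section VI discusses related work and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Definition

### A. Motivating Example

Suppose that patient records are grouped by diagnosis, with one compute node per diagnosis. A scrambler holding $x$ records for some node can protect this count by sending $x+Z$ packets, where $Z$ is noise of scale $1/\epsilon$. Records are lost whenever $Z<0$, so the noise is normally shifted upward by the whole length of its tail. This shift is the source of the logarithm.

If every record is held by two scramblers, the shortfall of one could be covered by its neighbors. However, the neighbors do not know which records are missing. Coding removes the need to know, since one linear combination can replace any one missing record.

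### B. Execution Model

We consider one cluster in the sense of [1], with $S$ sources and $T\ge2$ targets. Source $s$ holds a target $t_s$ and a content $M_s\in\{0,1\}^\mu$, which may be a ciphertext for that target.

**Definition 1 (Wiring).** A $(D,n)$-wiring, with $n\le S$, gives each source $s$ a nonempty set $\Gamma(s)$ of at most $D$ scramblers, so that each scrambler serves at most $n$ sources. For a set $A$ of sources we write $\Gamma(A)=\bigcup_{s\in A}\Gamma(s)$.

The wiring is public and is fixed before the input. A protocol has two steps.

1. Each source sends one message of fixed size to each of its scramblers.
2. Each scrambler $v$ sends $Y_{v,t}$ packets of $\mu$ bits to each target $t$.

Each target then decodes from its own packets. As in [1], the counts $Y_{v,t}$ depend on the destinations and on random coins, but not on the contents. Packets may be arbitrary functions of what the scrambler has received. Unless stated otherwise, our lower bounds allow the nodes to share secret coins.

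### C. Adversary Model

Nodes are trusted and channels are secure. The traffic of the first step is constant, so the view of the adversary is the matrix $Y=(Y_{v,t})$. A protocol is $(\epsilon,\delta)$-DP if
$$P_x[Y\in\mathcal O]\le e^\epsilon P_{x'}[Y\in\mathcal O]+\delta$$
for all sets $\mathcal O$ and all inputs $x,x'$ that differ at one source. We assume $0<\epsilon\le1$ throughout.

### D. Performance Metrics

*Utility.* A protocol is *$\beta$-reliable* if, on every input, with probability at least $1-\beta$, every target recovers all the pairs $(s,M_s)$ addressed to it.

*Individual load.* A source opens at most $D$ channels and a scrambler at most $n+T$.

*Network load.* Let $Y_t=\sum_vY_{v,t}$, and let $S_t$ be the number of sources addressing $t$. The *overhead* is
$$W=\max_{\text{inputs},\,t}\big(\mathbb E[Y_t]-S_t\big).$$
The expected total number of transmissions is at most $(D+1)S+TW$.

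## III. Solution by Overlap and Coding

### A. Proposed Algorithm

Fix a wiring with $m$ scramblers in which every source has exactly $D\ge2$ scramblers, and an integer $c\ge3D/\epsilon$. We identify contents with elements of the field $\mathbb F$ of size $2^\mu$, where $\mu\ge n$, and fix distinct $g_0,\dots,g_{n-1}\in\mathbb F$. Each scrambler $v$ gives its sources distinct public indices $i_v(s)\in\{0,\dots,n-1\}$.

Each source sends $(t_s,M_s)$ to all its scramblers, which run the following algorithm.

> **Algorithm 1 (scrambler $v$).** Draw $\alpha_v$ uniformly from $\mathbb F$. Then, for each target $t$:
>
> 1. Let $A_{v,t}$ be the set of sources of $v$ addressing $t$, and let $x_{v,t}=|A_{v,t}|$.
> 2. Draw an independent integer $Z_{v,t}$ with $P[Z_{v,t}=z]\propto e^{-\epsilon|z|/(2D)}$.
> 3. Set $y_{v,t}=c+\max\{0,\lceil(x_{v,t}+Z_{v,t})/D\rceil\}$.
> 4. Send two header packets, containing $\alpha_v$ and the bitmap of $A_{v,t}$.
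> 5. For $j=0,\dots,y_{v,t}-1$, send
> $$\sum_{s\in A_{v,t}}\alpha_v^{\,2^{i_v(s)}}\,g_{i_v(s)}^{\,j}\,M_s,\qquad\text{with }0^0=1.$$

Each target solves the resulting linear system by Gaussian elimination.

### B. Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\epsilon,0)$-DP.*

*Proof.* Changing the target of one source changes $2D$ of the counts $x_{v,t}$, each by one. The probability of any value of the array $(x_{v,t}+Z_{v,t})$ therefore changes by a factor of at most $e^\epsilon$. The view $Y_{v,t}=y_{v,t}+2$ is a function of this array. ∎

### C. Utility Analysis

Many scramblers will draw large negative noise. We need the wiring to prevent a small set of them from having sole custody of many messages.

**Definition 2 (Sparse wiring).** A wiring is $(c,u)$-sparse if, for every nonempty set $U$ of at most $u$ scramblers, at most $c(|U|-1)$ sources satisfy $\Gamma(s)\subseteq U$.

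**Theorem 2.** *On a $(c,u)$-sparse wiring, Algorithm 1 is $\beta$-reliable with*
$$\beta=\tfrac43\,S\,e^{-\epsilon cu/12}+S\,2^{\,n-1-\mu}.$$

*Sketch of proof.* Decoding succeeds with high probability when the packet counts satisfy Hall's condition. A minimal obstruction is a highly connected set of more than $u$ scramblers whose total noise is very negative. There are too many sets for a direct union bound. We instead bound the probability that a set is an obstruction by a small multiple of the probability that it is a component of a percolation process. The latter probabilities are easy to sum. The full proof is in Appendix A.

With disjoint groups, a margin of $c$ packets gives a failure exponent of order $\epsilon c$. Theorem 2 multiplies this exponent by $u$. The next lemma, proved in Appendix B, shows that $u$ can be large.

**Lemma 1.** *Let $D\ge2$, $m=D\lceil S/n\rceil$ and $2/c\le\gamma\le1/2$. If*
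$$(cm)^{D-\gamma}\ge30\,S\,(cu)^{D-1-\gamma},\tag{1}$$
*then there is a $(c,u)$-sparse $(D,n)$-wiring with $m$ scramblers and exactly $D$ scramblers per source.*

### D. Performance Analysis

We have $\sum_vx_{v,t}=DS_t$ and $\mathbb E[\max(Z_{v,t},0)]=1/(2\sinh\frac{\epsilon}{2D})\le D/\epsilon$. Accounting for rounding and headers,
$$W\le m(c+3+1/\epsilon)\le2mc.\tag{2}$$

**Theorem 3.** *Let $D\ge2$, $0<\gamma\le1/2$, $0<\beta<1$ and $\mu\ge n+\log_2(S/\beta)$. Put $k=\lceil\frac{12}{\epsilon}\ln\frac{3S}{\beta}\rceil$. There is an $(\epsilon,0)$-DP, $\beta$-reliable protocol on a $(D,n)$-wiring with*
$$W=O\!\left(\frac{D^2S}{\epsilon n}+\min\left\{\frac{DSk}{n},\ \frac{DS}{\gamma n}+k\Big(\frac Sk\Big)^{\frac1{D-\gamma}}\right\}\right).$$

*Proof.* Take $m=D\lceil S/n\rceil\le2DS/n$, and set
$$c_1=\left\lceil\max\left\{\frac2\gamma,\ \frac{30k}{m}\Big(\frac Sk\Big)^{\frac1{D-\gamma}}\right\}\right\rceil,\qquad c=\max\big\{\lceil3D/\epsilon\rceil,\ \min\{k,c_1\}\big\},\qquad u=\lceil k/c\rceil.$$
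If $c\ge k$, then $u=1$, and any wiring with $D$ scramblers per source is $(c,1)$-sparse. Otherwise $c\ge c_1$ and $cu\le2k$, so (1) holds and Lemma 1 applies. In both cases $cu\ge k$, and Theorem 2 bounds the failure probability by $4\beta/9+\beta/2$. The overhead follows from (2). ∎

## IV. Lower Bounds

Assume $\mu\ge4$. Let $x^0$ be the input on which all sources address the same target $t_0$. Each bound below applies to $\mathbb E_{x^0}[Y_t]$ for every $t\ne t_0$, so it is paid $T-1$ times on a single input. All three hold on every $(D,n)$-wiring and are proved in Appendix C.

### A. Cost of Bounded Load

**Theorem 4.** *If a protocol is $(\epsilon,\delta)$-DP with $\delta\le1/(25Dn)$ and delivers each message with probability at least $1/2$, then*
$$W\ge\tfrac1{40}\min\{S,\ S/(\epsilon n)\}.$$

The proof gradually raises the fraction $\rho$ of sources addressing $t$. Each scrambler sees only $n$ sources, so privacy lets the traffic grow by a factor of only about $e^{2\epsilon n\rho}$. To keep up with demand, the traffic must already be large at $\rho=0$.

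### B. Cost of Few Channels per Source

**Theorem 5.** *Consider an $(\epsilon,\delta)$-DP, $\beta$-reliable protocol. If an integer $1\le\kappa\le S$ satisfies $e^{\epsilon\kappa}(2\beta+\delta/\epsilon)\le1/2$, then*
$$W\ge\frac1{16D}\min\left\{\frac{S\kappa}{n},\ S^{1/D}\kappa^{1-1/D}\right\}.$$

For $D=1$ this is $\Omega(\min\{S\kappa/n,S\})$. Coding therefore cannot remove the logarithm when the groups are disjoint.

### C. Cost of Forwarding

In a *forwarding* protocol, each packet is either a dummy or a copy of one message. A message is lost if no copy reaches its target.

**Theorem 6.** *Consider an $(\epsilon,0)$-DP forwarding protocol whose nodes use independent coins. Suppose that on every input each message is lost with probability at most $\sigma\in(0,1/16]$. Then*
$$W\ge\frac{S}{8Dn}\min\left\{n,\ \left\lfloor\frac{\ln(1/(4\sigma))}{4D\epsilon}\right\rfloor\right\}.$$

Algorithm 1 is purely private and uses independent coins. Within this class, both overlap and coding are thus needed.

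## V. Evaluation

### A. Optimal Trade-off

Let $W^*$ be the infimum of the overhead over all $(\epsilon,\delta)$-DP, $\beta$-reliable protocols on $(D,n)$-wirings.

**Theorem 7.** *Let $0<\beta\le1/(25DS)$, $0\le\delta\le\epsilon\beta$ and $\mu\ge n+\log_2(S/\beta)$. Put $\lambda=\ln(1/\beta)/\epsilon$ and*
$$\Phi=\min\left\{S,\ \ \frac S{\epsilon n}+\min\Big\{\frac{S\lambda}n,\ S^{1/D}\lambda^{1-1/D}\Big\}\right\}.$$
*With constants depending only on $D$,*
$$W^*=\Omega(\Phi)\qquad\text{and}\qquad W^*=O\big((1+\epsilon\ln n)\,\Phi\big).$$
*Moreover, $W^*=\Theta(\Phi)$ if $D=1$ or $S\ge\lambda n^3$. In particular, for $D\ge2$ and $S\ge\lambda n^3$,*
$$W^*=\Theta\big(\min\{S,\ S/(\epsilon n)\}\big),$$
*independently of $\beta$ and $\delta$.*

*Proof.* For the lower bound, combine Theorem 4 with Theorem 5 at $\kappa=\min\{S,\lfloor\epsilon^{-1}\ln\frac1{6\beta}\rfloor\}$. This value is at least $\min\{S,\lambda/5\}$.

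For the upper bound, note that $\lambda\le k\le25\lambda$. Overhead $S$ is achieved with disjoint groups by padding every channel to the size of its group.

For $D=1$, let each scrambler send $\max\{0,x_{v,t}+Z_{v,t}+k\}$ packets and forward as many messages as fit. At most $S$ pairs $(v,t)$ have $x_{v,t}>0$, and each fails with probability at most $e^{-\epsilon k/2}\le\beta/S$. The overhead is $O(S\lambda/n)$.

For $D\ge2$, apply Theorem 3, using $k(S/k)^{1/(D-\gamma)}\le25\lambda(S/\lambda)^{1/(D-\gamma)}$.

- If $S\ge\lambda n^3$, take $\gamma=1/2$. Then $\lambda(S/\lambda)^{1/(D-\gamma)}\le\lambda(S/\lambda)^{2/3}\le S/n$.
- Otherwise take $\gamma=1/(2+\ln n)$. Since $\frac1{D-\gamma}-\frac1D\le\gamma/3$, we get $(S/\lambda)^{1/(D-\gamma)}\le e\,(S/\lambda)^{1/D}$. The remaining term $S/(\gamma n)$ is $O(1+\epsilon\ln n)$ times $S/(\epsilon n)$. ∎

### B. A Numerical Example

Take $S=2\cdot10^6$, $n=100$, $\epsilon=1/2$, $\beta=10^{-12}$, and messages of at least 161 bits. Then $k=1038$. The parameters $D=2$, $c=12$, $u=87$ and $\gamma=1/6$ satisfy (1) and $cu\ge k$. By (2), Algorithm 1 has $W\le0.34\,S$, headers included.

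Now consider any $\beta$-reliable protocol on disjoint groups of 100, even with $\delta=10^{-12}$. Inequality (7) of Appendix C gives $P_{x^0}[Y_{v,t}<j]\le4\cdot10^{-12}e^{j/2}$. Summing the complementary probabilities over $1\le j\le51$ yields $W\ge0.49\,S$.

Overlap doubles the number of scramblers and costs $S$ additional uploads. The uploads are repaid once $T\ge8$. The saving is a large-scale effect, and we claim no improvement at the smaller sizes evaluated in [1].

## VI. Related Work

*Differentially private padding.* Vuvuzela [3] masks traffic counts with shifted noise, and Case et al. [4] study nonnegative noise in general. Murakami et al. [5] let a shuffler add geometric dummies for each item. Their purely private variant keeps each message only with probability $1-e^{-\epsilon/2}$. Feldman et al. [6] recently avoided the $\ln(1/\delta)$ factor for batch sizes in a central-limit regime. Their saving relies on secret sampling across many batches and gives approximate DP. Ours uses two public channels per source and gives pure DP.

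*Coding and hashing.* Our decoding step is an instance of random linear network coding [7], which has also been proposed against traffic analysis without a DP guarantee [8]. Sparse wirings are a form of combinatorial batch code [9], [10]. Lemma 1 is the usual probabilistic construction for such objects. The counting in Theorem 5 is close to arguments used for batch codes and robust cuckoo hashing [11]. Patel et al. [12] use cuckoo hashing to hide volumes in encrypted storage, but their DP scheme still shifts its noise by a tail bound. To our knowledge, the use of overlap to absorb the negative tail of privacy noise is new.

*Limits of anonymous communication.* The anonymity trilemma [13] relates anonymity to latency and bandwidth in mix networks. Our bounds concern a fixed layer of nodes with bounded load, and Theorems 4 and 5 allow arbitrary coding.

*Probabilistic tools.* We borrow the counting of connected sets by percolation [14], the merging process from network reliability [15], the Margulis–Russo formula [16], and Finner's inequality [17]. The resulting tail bound in Theorem 6 is of the read-$k$ type [18].

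## VII. Conclusion

With disjoint groups, every scrambler pays for the tail of its own noise. Two channels per source and linear coding let the scramblers share this cost, and in large clusters the remaining overhead is optimal up to a constant.

Our lower bounds are specific to one layer with a fixed wiring. Within that model, three questions remain open: closing the factor $1+\epsilon\ln n$ for smaller clusters, constructing the wirings of Lemma 1 explicitly, and deciding whether Theorem 6 extends to shared coins or to $\delta>0$.

## Appendix A. Proof of Theorem 2

Fix an input and a target $t$, and drop the index $t$. Let $A$ be the set of sources addressing $t$. For a set $U$ of scramblers, define:

- $e(U)$, the number of $s\in A$ with $\Gamma(s)\subseteq U$;
- $\partial(U)$, the number of $s\in A$ for which $\Gamma(s)$ meets both $U$ and its complement.

We write $x(U)$, $y(U)$ and $Z(U)$ for sums over $v\in U$. Call a nonempty set $U$ *overloaded* if $e(U)>y(U)-c$.

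**Step 1: Structure of a minimal overloaded set.** No singleton is overloaded, since $e(\{v\})=0$ and $y_v\ge c$. Let $U$ be an inclusion-minimal overloaded set, and partition it into $r\ge2$ nonempty parts $U_i$. No part is overloaded, so
$$e(U)-\sum_{i=1}^re(U_i)>\big(y(U)-c\big)-\big(y(U)-rc\big)=c(r-1).\tag{3}$$
Call $U$ *cohesive* if $|U|\ge2$ and $e(U)-\sum_ie(U_i)>c(r-1)$ for every such partition. This property does not depend on the noise. By (3), if any set is overloaded then some cohesive set is overloaded.

Partitioning a cohesive set into singletons gives $e(U)>c(|U|-1)$. Sparsity then implies $|U|-1\ge u$.

**Step 2: Probability that a fixed set is overloaded.** We have
$$Dy(U)\ge Dc|U|+x(U)+Z(U)\qquad\text{and}\qquad x(U)\ge De(U)+\partial(U).$$
An overloaded set therefore satisfies $-Z(U)>\partial(U)+Dc(|U|-1)$.

Put $\theta=\epsilon/(4D)$ and $a=e^{-\theta}$. The noise has mass proportional to $a^{2|z|}$, so
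$$\mathbb E[e^{-\theta Z_v}]=\frac{(1-a^2)^2}{(1-a)(1-a^3)}=1+\frac a{1+a+a^2}\le\frac43.$$
By independence and Markov's inequality,
$$P[U\text{ overloaded}]\le(4/3)^{|U|}\,e^{-\theta\partial(U)}\,e^{-\epsilon c(|U|-1)/4}.\tag{4}$$

**Step 3: Comparison with percolation.** Give each $s\in A$ an independent exponential clock of rate 1. When it rings, join all the scramblers of $\Gamma(s)$. Let $\pi(U)$ be the probability that $U$ is a connected component at time $\theta$.

This event is the intersection of two independent events. The first is that none of the $\partial(U)$ boundary clocks has rung, which has probability $e^{-\theta\partial(U)}$. The second is that the clocks internal to $U$ have connected it.

Let $U$ be cohesive and consider only its internal clocks. While $U$ has $r\ge2$ components, more than $c(r-1)$ sources straddle different components, and none of their clocks has rung. The next merge thus occurs at rate at least $c(r-1)$, and it lowers $r$ by at least one.

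By memorylessness, the time to connect $U$ is stochastically at most a sum of independent exponentials of rates $c,2c,\dots,(|U|-1)c$. This sum has the law of the maximum of $|U|-1$ independent exponentials of rate $c$. Since $c\theta\ge3/4>\ln2$,
$$\pi(U)\ge e^{-\theta\partial(U)}(1-e^{-c\theta})^{|U|-1}\ge e^{-\theta\partial(U)}\,2^{-(|U|-1)}.\tag{5}$$

Now $\epsilon c\ge6$, so $8/3\le e^{\epsilon c/6}$. Combining (4) and (5), every cohesive $U$ satisfies
$$P[U\text{ overloaded}]\le\tfrac43\left(\tfrac83e^{-\epsilon c/4}\right)^{|U|-1}\pi(U)\le\tfrac43e^{-\epsilon cu/12}\,\pi(U).$$
The sum of $\pi(U)$ over all $|U|\ge2$ is the expected number of components that are not singletons, which is at most $|A|$. Hence
$$P[\text{some set is overloaded}]\le\tfrac43|A|\,e^{-\epsilon cu/12}.\tag{6}$$

**Step 4: Decoding.** The headers reveal $A$ and all coefficients to the target. Condition on noise for which no set is overloaded. Every nonempty $B\subseteq A$ then satisfies $|B|\le e(\Gamma(B))\le y(\Gamma(B))$. By Hall's theorem, each $s\in A$ can be assigned to a scrambler in $\Gamma(s)$ so that each $v$ receives $k_v\le y_v$ sources.

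Keep the first $k_v$ coded packets from each $v$. This gives a square linear system in the contents of $A$. We expand its determinant along the blocks of rows belonging to each scrambler. The nonzero terms correspond to partitions $(F_v)$ of $A$ with $F_v\subseteq A_{v,t}$ and $|F_v|=k_v$, and they equal
$$\pm\prod_v\alpha_v^{\sum_{s\in F_v}2^{i_v(s)}}\ \det\big(g_{i_v(s)}^{\,j}\big)_{0\le j<k_v,\ s\in F_v}.$$
Each inner determinant is a nonzero Vandermonde determinant. The exponent of $\alpha_v$ determines $F_v$, so distinct partitions give distinct monomials. Hall's assignment provides at least one partition.

The determinant is therefore a nonzero polynomial in the $\alpha_v$, of total degree at most $|A|2^{n-1}$. The $\alpha_v$ are uniform and independent of the noise. By the Schwartz–Zippel lemma, the determinant vanishes with probability at most $|A|2^{n-1-\mu}$.

Adding (6) and summing over targets proves the theorem. ∎

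## Appendix B. Proof of Lemma 1

Form $D$ banks of $b=\lceil S/n\rceil$ scramblers, each scrambler having $n$ slots. Independently in each bank, place the sources in slots by a uniformly random injection.

Sets of one scrambler satisfy Definition 2 because $D\ge2$. Consider a set $U$ of $j$ scramblers, where $2\le j\le\min\{u,m\}$, with $j_i$ of them in bank $i$. Put $z=j/m$ and $h=c(j-1)+1\ge cj/2$. The probability that $h$ given sources all satisfy $\Gamma(s)\subseteq U$ is at most $\prod_i(j_i/b)^h$. By the AM–GM inequality, this is at most $z^{Dh}$.

The probability of a violation of size $j$ is thus at most
$$\binom mj\binom Sh z^{Dh}\le\left[\Big(\frac ez\Big)^{2/c}\,\frac{2eS}{cmz}\,z^D\right]^h\le\left[\frac{2e^2S}{cm}\Big(\frac um\Big)^{D-1-\gamma}\right]^h\le2^{-h},$$
where the last step uses (1) and $4e^2<30$. Distinct values of $j$ give distinct values of $h\ge c+1$. The total probability of a violation is therefore at most $2^{-c}<1$. ∎

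## Appendix C. Proofs for Section IV

Fix $t\ne t_0$. Let $x^A$ be the input on which the sources in $A$ address $t$ and all others address $t_0$. Write $\widehat Y_v=\min\{Y_{v,t},n\}$.

### A. A Cut Bound

**Lemma 2.** *On input $x^A$:*

1. *a $\beta$-reliable protocol satisfies $P\big[\sum_{v\in\Gamma(A)}Y_{v,t}<|A|\big]\le2\beta$;*
2. *a protocol that delivers each message with probability at least $1/2$ satisfies $\mathbb E\sum_v\widehat Y_v\ge|A|/4$.*

*Proof.* Draw the contents of $A$ independently and uniformly, and fix all other contents. Condition on all coins, which fixes the counts. Packets from scramblers outside $\Gamma(A)$ are then constant. The packets from $v\in\Gamma(A)$ depend on at most $n$ contents, so they take at most $2^{\mu\widehat Y_v}$ values. The view of $t$ thus takes at most $2^{\mu R}$ values, where $R=\sum_{v\in\Gamma(A)}\widehat Y_v$.

If $R<|A|$, all contents are recovered with conditional probability at most $2^{-\mu}\le1/2$. This proves the first claim.

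Let $p_s$ be the conditional probability of recovering $M_s$. Fano's inequality and the independence of the contents give
$$\sum_{s\in A}(p_s\mu-1)\le\sum_{s\in A}I(M_s;\text{view})\le\mu R.$$
Averaging over the coins and using $\mu\ge4$ proves the second claim. ∎

### B. Proof of Theorem 4

Put each source in $A$ independently with probability $\rho$, and let $f(\rho)=\mathbb E\sum_v\widehat Y_v$. Lemma 2 gives $f(\rho)\ge\rho S/4$.

Let $H_s=\sum_{v\in\Gamma(s)}\widehat Y_v\in[0,Dn]$, and define $a_s=\mathbb E[H_s\mid s\in A]$ and $b_s=\mathbb E[H_s\mid s\notin A]$. The law of $\widehat Y_v$ depends only on the sources wired to $v$. Differentiating the product measure therefore gives
$$f'(\rho)=\sum_s(a_s-b_s).$$

Applying DP to the events $\{H_s>h\}$ and integrating over $h$ gives $a_s\le e^\epsilon b_s+\delta Dn$. If $a_s>b_s$, then $b_s\le\mathbb E[H_s]$. Since $e^\epsilon-1\le2\epsilon$, in all cases
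$$a_s-b_s\le2\epsilon\,\mathbb E[H_s]+\delta Dn.$$
Each scrambler appears in at most $n$ of the sums $H_s$. Hence $f'\le2\epsilon nf+S/25$.

Take $\rho=\min\{1,1/(2\epsilon n)\}$. Grönwall's inequality gives $f(\rho)\le e\,(f(0)+\rho S/25)$, and so
$$\mathbb E_{x^0}[Y_t]\ge f(0)\ge\rho S\Big(\frac1{4e}-\frac1{25}\Big)\ge\frac{\rho S}{20}.\qquad∎$$

### C. Proof of Theorem 5

Let $w_v=\mathbb E_{x^0}[Y_{v,t}]$ and $w=\sum_vw_v$. The inputs $x^0$ and $x^A$ differ at $|A|$ sources. Group privacy and Lemma 2 give
$$P_{x^0}\Big[\sum_{v\in\Gamma(A)}Y_{v,t}<|A|\Big]\le e^{\epsilon|A|}\,(2\beta+\delta/\epsilon).\tag{7}$$
Consequently,
$$\sum_{v\in\Gamma(A)}w_v\ge|A|/2\qquad\text{whenever }|A|\le\kappa.\tag{8}$$
In particular, $w\ge\kappa/2$.

We may assume $w\le S\kappa/(16Dn)$. Call $v$ *heavy* if $w_v>\kappa/(8D)$. There are at most $8Dw/\kappa$ heavy scramblers, and together they serve at most $S/2$ sources.

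Pack the other scramblers greedily into bins, closing a bin once its weight reaches $\kappa/(8D)$. Each bin has weight at most $\kappa/(4D)$. The number of bins is $b\le8Dw/\kappa+1\le10Dw/\kappa$.

Label each source that has no heavy scrambler by a $D$-tuple of bins covering $\Gamma(s)$. The bins of one label have total weight at most $\kappa/4$. If more than $\kappa/2$ sources had the same label, any $\lfloor\kappa/2\rfloor+1$ of them would contradict (8). Thus $S/2\le b^D\kappa/2$, and
$$w\ge\frac{\kappa b}{10D}\ge\frac{\kappa}{10D}\Big(\frac S\kappa\Big)^{1/D}.\qquad∎$$

### D. Proof of Theorem 6

We use Finner's inequality [17] in the following form. If the $f_i$ are nonnegative functions of independent random variables, and each variable is an argument of at most $r$ of the functions, then
$$\mathbb E\prod_if_i\le\prod_i\big(\mathbb E f_i^{\,r}\big)^{1/r}.$$

Let $K$ be the minimum in the statement of the theorem. We may assume $K\ge1$. Choose a maximal set $A$ of sources such that each scrambler serves at most $K$ members of $A$. At most $D|A|/K$ scramblers serve exactly $K$ members, and every source outside $A$ is wired to one of these. Hence
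$$S\le|A|+Dn|A|/K\le2Dn|A|/K.$$

Suppose that $\mathbb E_{x^0}[Y_t]<KS/(8Dn)$, which is at most $|A|/4$. Then $P_{x^0}[Y_t\le|A|/2]\ge1/2$. Let $p$ be the probability, on input $x^A$, that at least half of the messages of $A$ are lost. Group privacy gives $p\ge e^{-\epsilon|A|}/2$.

Markov's inequality gives $p\le2\sigma\le1/8$, so $e^{-\epsilon|A|/2}\le1/2$. It follows that
$$p\ge e^{-3\epsilon|A|/2}.\tag{9}$$

Let $\ell_s$ indicate the loss of the message of $s\in A$. It is a function of the coins of the scramblers in $\Gamma(s)$ and of the sources wired to them. The coins of any one node are therefore read by at most $r=DK$ of these indicators.

Apply Finner's inequality to $f_s=\sigma^{-\ell_s/r}$, for which $\mathbb E f_s^{\,r}\le2$. We obtain $p\,\sigma^{-|A|/(2r)}\le2^{|A|/r}$, that is,
$$p\le(4\sigma)^{|A|/(2DK)}\le e^{-2\epsilon|A|},$$
where the last step uses the definition of $K$. This contradicts (9). ∎
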